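\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}_R}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Gap}{\mathtt{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the exact complexity of proximal point algorithms\\ with variable resolvent indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a zero of a maximally monotone operator $T$ can be approximated with resolvents of indices $a_1,\dots,a_k$. Zhang, Li and Xia obtained the non-ergodic rate $O(1/A_k)$, where $A_k=\sum_{i\le k}a_i$, for the Yosida residual $\|T_\lambda(\cdot)\|$ and for the gap function $\Gap(\cdot)$ over a ball of radius $D$. First, we find the exact minimax value of both measures in infinite dimension. If a zero lies within distance $R$ of the starting point, the value for the residual is $R/(A_k+\lambda)$. The value for the gap is that of an explicit program in three variables, and equals $D^2/(4(A_k+\sqrt{\lambda A_k}))$ when $R=D$ and $A_k\ge\lambda$. The lower bounds hold for randomized methods with any finite number of resolvents per step. The results extend to indices that are coercive linear operators, with no relation between consecutive ones. Second, a damped version of our algorithm converges weakly and has the rate $o(1/A_k)$ in both measures, for every scalar index sequence with $A_k\to\infty$ and for a large class of operator indices. Third, we let the method distribute a given sum of indices as it likes. This does not help deterministic methods. Random indices beat every deterministic method in the residual, but by at most a constant factor.
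\end{abstract}

\section{Introduction}
Throughout, $\HH$ is a real Hilbert space and $T:\HH\rightrightarrows\HH$ is maximally monotone. The problem of interest is
\begin{equation}\label{P}
\text{find } x\in\HH \text{ with } 0\in Tx.
\end{equation}
We fix a starting point $x_0$ and a number $R>0$. We write $\mathbb{B}(x_0,R)$ for the closed ball, and $\MM$ for the class of maximally monotone operators with a zero in that ball.

For $\lambda>0$, let $J_{\lambda T}=(I+\lambda T)^{-1}$ be the resolvent of index $\lambda$ and $T_\lambda=(I-J_{\lambda T})/\lambda$ the Yosida regularization. The map $T_\lambda$ is monotone, and (see \cite{BC})
\begin{equation}\label{Y}
T_\lambda(x)\in T\big(x-\lambda T_\lambda(x)\big),\qquad \|T_\lambda(x)\|\le\dist(0,Tx).
\end{equation}
More generally, we call a bounded linear operator $P$ on $\HH$ an \emph{index of modulus} $a>0$ if
\[
\ip{Pu}{u}\ge a\|u\|^2\qquad\forall u\in\HH.
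\]
It need not be self-adjoint. As $T^{-1}+P$ is maximally and strongly monotone, every $y\in\HH$ determines a unique pair $(x,g)$ with
\begin{equation}\label{res}
g\in Tx,\qquad x+Pg=y.
\end{equation}
We call $(x,g)$ the \emph{answer} to the \emph{query} $(y,P)$. For the scalar index $P=aI$ it is $(J_{aT}(y),T_a(y))$.

As in \cite{ZLX}, we fix $\lambda,D>0$ and judge a point $x$ by two measures:
\begin{itemize}
\item $\|T_\lambda(x)\|$;
\item $\Gap(x):=\sup_{y\in\mathbb{B}(x_0,D)}\ip{x-y}{T_\lambda(y)}$.
\end{itemize}
The index used at step $k\ge1$ has modulus $a_k$, and $A_k:=a_1+\dots+a_k$.

\subsection{Prior works}
The proximal point algorithm (PPA) $x_k=J_{a_kT}(x_{k-1})$ of \cite{Roc} has residual at most $R/(\sum_{i\le k}a_i^2)^{1/2}$ \cite{BL}. For a constant index, Kim \cite{Kim} and Lieder \cite{Lie} obtained the bound $R/A_k$ with a form of Halpern's iteration \cite{Hal}. Park and Ryu \cite{PR} proved that no deterministic method using that one index does better; see \cite{YRG,JSY} for the structure of the optimal methods and of the worst instance. For Kim's method, the saddle gap measured against a solution is at most $R^2/(4A_k)$ \cite{BT}.

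For variable indices, Zhang, Li and Xia \cite{ZLX} introduced the Contracting PPA. Its exact version is
\begin{equation}\tag{Contracting PPA}
x_k=J_{a_kT_\lambda}\Big(\frac{a_k}{A_k}s_0+\frac{A_{k-1}}{A_k}x_{k-1}\Big),
\end{equation}
with a fixed anchor $s_0$, and a step costs one resolvent of $T$ of index $\lambda+a_k$. For $\inf_ka_k>0$ and summable errors, their main theorem states that
\begin{equation}\label{old}
\|T_\lambda(x_k)\|\le O(1/A_k),\qquad \Gap(x_k)\le O(1/A_k).
\end{equation}
They also gave two weakly convergent variants, for polynomial and for geometric indices.

Recently, Jiang and Yoon \cite[Proposition 3.1]{JY} proved the bound $2R/A_k$ for the same anchored iteration applied to $T$, with arbitrary $a_k>0$. They embedded it in an Anchored Extra-Proximal framework with relative errors. A suitable instance of that framework gives $R/A_k$, as Remark \ref{remJY} explains, so we do not claim that bound as new. We know of no matching lower bound for variable indices, and of no exact minimax value for $\Gap(\cdot)$ even with a constant index.

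The rate $o(1/A_k)$ with convergent iterates is known for a constant index \cite{BN,YZ,ZZZ} and for indices of polynomial growth \cite{Mai,BCN}. The usual analysis of PPA with operator indices requires self-adjoint indices that satisfy a summable compatibility condition between consecutive steps \cite{PLS,CV}. A projection step removes this requirement as far as convergence is concerned \cite{BuC}. Table \ref{tab} compares the worst-case bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Worst-case bounds for problem \eqref{P}, with $R=D$ and $A_k\ge\lambda$}\label{tab}
\begin{tabular}{lcccc}\hline
 & Indices & $\|T_\lambda(\cdot)\|$ & $\Gap(\cdot)$ & Lower bound\\\hline
Accelerated PPA \cite{Kim,PR} & constant & $R/A_k$ & -- & deterministic\\
Contracting PPA \cite{ZLX} & scalar & $O(1/A_k)$ & $O(1/A_k)$ & --\\
Anchored PPA \cite{JY} & scalar & $2R/A_k$ & -- & --\\
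\textbf{This paper} & operator & $\frac{R}{A_k+\lambda}$ & $\frac{D^2}{4(A_k+\sqrt{\lambda A_k})}$ & randomized, parallel\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}
For $A>0$, let $\GG(A)$ be the supremum of all $\Gamma\ge0$ for which some $\xi,\zeta>0$ satisfy
\begin{equation}\label{G}
A\xi+\lambda\frac{(\Gamma+\zeta)^2}{\zeta}\le R^2,\qquad
A\frac{(\Gamma+\xi+\zeta)^2}{\xi}+\lambda\frac{\Gamma^2}{\zeta}\le D^2 .
\end{equation}
Our results are as follows.
\begin{itemize}
\item In Section \ref{sec2} we give the \textbf{Reflected Contracting PPA}. It uses one resolvent per step, accepts any sequence of operator indices, and satisfies \eqref{old} under summable errors. Its exact version returns a point with $\|T_\lambda(\cdot)\|\le R/(A_k+\lambda)$ and a point with $\Gap(\cdot)\le\GG(A_k)$. See Theorems \ref{T1} and \ref{T2}.
\item In Section \ref{sec3} we prove that both numbers are the exact minimax values, for all $R,D,\lambda$. This holds for every sequence of scalar indices, and for operator indices whose moduli are the bottoms of the essential spectra of their symmetric parts. Randomization, parallel queries and compact corrections of the indices do not help. See Theorem \ref{T3}.
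\item In Section \ref{sec4} we choose the parameters so that the iterates converge weakly and \eqref{old} holds with $o(1/A_k)$. For scalar indices the only assumption is $A_k\to\infty$. See Theorem \ref{T4}.
\item In Section \ref{sec5} only the sum $A$ of the indices is prescribed. The deterministic minimax value of $\dist(0,T\,\cdot)^2$ remains $R^2/A^2$. For randomized methods the mean square lies between $\frac6{13}R^2/A^2$ and $\frac{24}{25}R^2/A^2$. See Theorem \ref{T5}.
\end{itemize}

\section{Reflected Contracting PPA: upper bounds}\label{sec2}
The algorithm adds to the anchored step a correction by the previous residual, in which the index itself appears.

\begin{framed}
\noindent\textbf{Reflected Contracting PPA.}

\noindent Take indices $P_k$ of moduli $a_k$, and tolerances $\delta_k\ge0$ with $\Delta:=\sum_{k\ge1}\delta_k<\infty$. Put $z_0=x_0$, $g_0=0$ and $\tau_0=0$. For $k=1,2,\dots$, put $t_k=\tau_{k-1}+a_k$ and find $x_k$ and $g_k\in Tx_k$ such that
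\begin{equation}\label{alg}
x_k+P_kg_k=\frac{a_k}{t_k}(z_{k-1}+e_k)+\frac{\tau_{k-1}}{t_k}\big(x_{k-1}+(P_k-2a_kI)g_{k-1}\big)
\end{equation}
with an error $\|e_k\|\le\delta_k$. Then choose $\tau_k\in[0,t_k]$ and put
\[
z_k=z_{k-1}+e_k-(t_k-\tau_k)g_k .
\]
\end{framed}

The error enters the query with the factor $a_k/t_k$, as it does in \cite{ZLX}. We call the choice $\tau_k=t_k=A_k$ \emph{undamped}. For the analysis, let $t_0=0$, $s_0=x_0$ and
\[
s_k=z_{k-1}+e_k,\quad w_k=t_kg_k-\tau_{k-1}g_{k-1},\quad E_k=P_k-a_kI,\quad \sigma_k=\frac{\ip{E_kw_k}{w_k}}{a_k}\ge0 .
\]
In this notation the algorithm reads
\begin{align}
t_kx_k-\tau_{k-1}x_{k-1}&=a_k(s_k-t_kg_k-\tau_{k-1}g_{k-1})-E_kw_k,\label{it1}\\
s_k-\tau_{k-1}g_{k-1}&=s_{k-1}-t_{k-1}g_{k-1}+e_k.\label{it2}
\end{align}
Let $V_k:=t_k\ip{g_k}{x_k-s_k+t_kg_k}$, the usual Lyapunov function of anchored methods \cite{PR,JY}. For $x_*\in T^{-1}(0)$, our potential function is
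\begin{equation}\label{pot}
\Theta_k:=\|s_k-x_*\|^2+2V_k=\|s_k-t_kg_k-x_*\|^2+t_k^2\|g_k\|^2+2t_k\ip{g_k}{x_k-x_*}.
\end{equation}
All three terms on the right are nonnegative.

\begin{lemma}\label{L1}
The Reflected Contracting PPA satisfies $V_1\le0$ and
\begin{equation}\label{Vrec}
V_{k+1}\le\frac{\tau_k}{t_k}V_k+\delta_{k+1}t_k\|g_k\|\qquad(k\ge1).
\end{equation}
Moreover, for every $x_*\in T^{-1}(0)$:
\begin{itemize}
\item[\textnormal{(1)}] $t_k\|g_k\|\le\sqrt{\Theta_k}\le\|x_0-x_*\|+\Delta$, and $\{\Theta_k\}$ converges.
\item[\textnormal{(2)}] $\sum_k\sigma_k<\infty$ and $\sum_k(t_k^2-\tau_k^2)\|g_k\|^2<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $k\ge0$ and write $a,t,E,w$ for $a_{k+1},t_{k+1},E_{k+1},w_{k+1}$. Since $t=\tau_k+a$, equation \eqref{it1} gives
\begin{align*}
s_{k+1}-x_{k+1}-tg_{k+1}&=\tfrac{\tau_k}{a}(x_{k+1}-x_k)+\tau_kg_k+\tfrac1aEw,\\
s_{k+1}-x_k-\tau_kg_k&=\tfrac{t}{a}(x_{k+1}-x_k)+tg_{k+1}+\tfrac1aEw.
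\end{align*}
Let $V_k':=\tau_k\ip{g_k}{x_k-s_{k+1}+\tau_kg_k}$. Pair the first line with $tg_{k+1}$, pair the second with $\tau_kg_k$, and subtract. This yields
\begin{equation}\label{key}
V_k'-V_{k+1}=\frac{t\tau_k}{a}\ip{g_{k+1}-g_k}{x_{k+1}-x_k}+\sigma_{k+1}\ge\sigma_{k+1},
\end{equation}
by monotonicity if $k\ge1$, and by $\tau_0=0$ if $k=0$. We have $V_0'=0$. For $k\ge1$, \eqref{it2} gives $V_k'=\frac{\tau_k}{t_k}V_k-\tau_k\ip{g_k}{e_{k+1}}$. This proves $V_1\le0$ and \eqref{Vrec}.

By \eqref{key}, \eqref{it2} and \eqref{pot},
\begin{align*}
\Theta_{k+1}+2\sigma_{k+1}&\le\|s_{k+1}-x_*\|^2+2V_k'\\
&=\|s_k-t_kg_k+e_{k+1}-x_*\|^2+\tau_k^2\|g_k\|^2+2\tau_k\ip{g_k}{x_k-x_*}\\
&\le\big(\sqrt{\Theta_k}+\delta_{k+1}\big)^2-(t_k^2-\tau_k^2)\|g_k\|^2 .
\end{align*}
As $\Theta_0=\|x_0-x_*\|^2$, the bound in (1) follows by induction. Therefore $(\sqrt{\Theta_k}+\delta_{k+1})^2-\Theta_k$ is summable, and Lemma \ref{LA}(1) gives the remaining claims.
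\end{proof}

\begin{theorem}\label{T1}
Let $T\in\MM$. For the undamped Reflected Contracting PPA, the points
\[
\hat x_k:=\frac{\lambda z_k+A_k(x_k-\lambda g_k)}{A_k+\lambda}
\]
satisfy, for every $k\ge1$,
\[
\|T_\lambda(\hat x_k)\|\le\frac{R+\Delta}{A_k+\lambda},\qquad
\Gap(\hat x_k)\le\frac{(D+\Delta)^2}{4A_k}+\frac{\Delta(R+\Delta)}{A_k+\lambda}.
\]
\end{theorem}

\begin{proof}
For the analysis only, replace step $k+1$ by an exact step with index $\lambda I$ and modulus $\lambda$. Its query point is $\hat x_k$. Hence $g_{k+1}=h:=T_\lambda(\hat x_k)$, $x_{k+1}=\hat x_k-\lambda h$ and $t_{k+1}=A_k+\lambda$. The first bound is now Lemma \ref{L1}(1). Summing \eqref{Vrec} gives
\[
(A_k+\lambda)\big(\ip{h}{\hat x_k-z_k}+A_k\|h\|^2\big)=V_{k+1}\le\Delta(R+\Delta).
\]
Also $\|z_k-x_0\|\le\Delta$. So for $y\in\mathbb{B}(x_0,D)$,
\[
\ip{\hat x_k-y}{T_\lambda(y)}\le\ip{\hat x_k-y}{h}\le(D+\Delta)\|h\|-A_k\|h\|^2+\frac{\Delta(R+\Delta)}{A_k+\lambda}.
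\]
Maximizing over $\|h\|$ proves the second bound.
\end{proof}

\begin{rem}\label{remJY}
Since $\|(P_k-2a_kI)w_k\|\le\|P_kw_k\|$, the exact undamped iteration satisfies the relative error condition of Jiang and Yoon \cite[(12)]{JY}, with their $\rho=1$ and step size $2a_k$. Thus $\|g_k\|\le R/A_k$ can also be deduced from \cite[Theorem 3.3]{JY}. For $P_k\equiv aI$ and $a_k\equiv a$, the iteration is Kim's method \cite{Kim}.
\end{rem}

The best point for the gap is a different combination of $x_0$, $x_k$ and $g_k$. We find it by semidefinite duality, as in performance estimation \cite{DT}.

\begin{theorem}\label{T2}
Consider the undamped Reflected Contracting PPA with $\Delta=0$. Fix $k\ge1$ and let $A=A_k$.
\begin{itemize}
\item[\textnormal{(1)}] There are real numbers $\mu,\beta$, depending only on $A,\lambda,R,D$, such that for every $T\in\MM$ the point $\tilde x_k:=x_0+\mu(x_k-x_0-\lambda g_k)+\beta g_k$ satisfies
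\[
\Gap(\tilde x_k)\le\GG(A).
\]
\item[\textnormal{(2)}] The choice $\mu=\sqrt A/(\sqrt A+\sqrt\lambda)$, $\beta=-2\mu\sqrt{\lambda A}$, which uses neither $R$ nor $D$, gives
\[
\Gap(\tilde x_k)\le\frac{D^2}{4(A+\sqrt{\lambda A})}.
\]
If $R\ge D$ and $A\ge\lambda$, the right side equals $\GG(A)$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate so that $x_0=0$. For vectors $g,h,y,p$, put
\[
C_1=-\ip gp-A\|g\|^2,\quad C_2=\ip h{y-p}-\lambda\|h\|^2,\quad C_3=\ip{h-g}y-\lambda\|h\|^2-A\|g\|^2 .
\]
Take first $g=g_k$, a zero $p$ of $T$ with $\|p\|\le R$, any $y$ with $\|y\|\le D$, and $h=T_\lambda(y)$. Lemma \ref{L1} gives $V_k\le0$, that is, $\ip g{x_k}\le-A\|g\|^2$. The pairs $(x_k,g)$, $(p,0)$ and $(y-\lambda h,h)$ lie in the graph of $T$. Hence $C_1\ge\ip g{x_k-p}\ge0$, $C_2\ge0$, and
\[
0\le\ip{h-g}{y-\lambda h-x_k}\le C_3-\ip h{x_k-\lambda g}.
\]
For all $\mu_1,\mu_2,\mu\ge0$ and $\beta\in\mathbb{R}$ we therefore have
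\begin{equation}\label{Lag}
\ip{\tilde x_k-y}{T_\lambda(y)}\le\mathcal{L}:=-\ip yh+\mu_1C_1+\mu_2C_2+\mu C_3+\beta\ip gh .
\end{equation}

\noindent Proof of (1). Consider the maximization of $\Gamma=-\ip yh$ over arbitrary vectors $g,h,y,p$ subject to
\[
C_1,C_2,C_3\ge0,\qquad\ip gh=0,\qquad\|y\|^2\le D^2,\qquad\|p\|^2\le R^2 .
\]
This is a semidefinite program in the $4\times4$ Gram matrix. Take a feasible point with $\Gamma>0$, and let $\xi=A\|g\|^2$ and $\zeta=\lambda\|h\|^2$. The first three constraints read
\[
-\ip gp\ge\xi,\qquad-\ip hp\ge\Gamma+\zeta,\qquad-\ip gy\ge\Gamma+\xi+\zeta .
\]
In particular $g$ and $h$ are nonzero. They are orthogonal, so Bessel's inequality for $p$ and for $y$ gives \eqref{G}. Thus the optimal value is at most $\GG(A)$, and $\GG(A)\le R^2/(4\lambda)$ is finite.

The program is strictly feasible. Indeed, for orthonormal $f_1,\dots,f_4$ and small $\epsilon>0$, take $g=\epsilon^2f_1$, $h=\epsilon^2f_2$, $y=\epsilon(f_3-f_1)$ and $p=\epsilon(f_4-f_1-f_2)$. The Gram matrix is positive definite, $\ip gh=0$, and $C_i=\epsilon^3+O(\epsilon^4)$. By Slater's theorem there are multipliers $\mu_1,\mu_2,\mu\ge0$ and $\beta$ such that $\mathcal{L}\le\GG(A)$ for all vectors with $\|y\|\le D$ and $\|p\|\le R$. Now apply \eqref{Lag}.

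\noindent Proof of (2). Take $\mu_1=\mu_2=0$ and $v=\sqrt\lambda\,h+\sqrt A\,g$. Since $1-\mu=\mu\sqrt{\lambda/A}$,
\[
\mathcal{L}=-\frac{\mu}{\sqrt A}\ip yv-\mu\|v\|^2\le\frac{\mu D^2}{4A}=\frac{D^2}{4(A+\sqrt{\lambda A})}.
\]
It remains to compute $\GG(A)$. By the arithmetic--geometric mean inequality,
\[
A\frac{(\Gamma+\xi+\zeta)^2}{\xi}+\lambda\frac{\Gamma^2}{\zeta}\ge4A(\Gamma+\zeta)+\lambda\frac{\Gamma^2}{\zeta}\ge4(A+\sqrt{\lambda A})\Gamma,
\]
with equality for $\zeta=\frac\Gamma2\sqrt{\lambda/A}$ and $\xi=\Gamma+\zeta$. Take these values, with $\Gamma$ such that the right side is $D^2$. The left side of the first constraint in \eqref{G} is then $\xi(\sqrt A+\sqrt\lambda)^2\le4A\xi\le D^2\le R^2$. So this $\Gamma$ is feasible and optimal.
\end{proof}

\section{Matching lower bounds}\label{sec3}
In this section $\HH$ is separable and infinite-dimensional. We fix indices $P_1,\dots,P_N$ and assume that each modulus $a_k$ is sharp in the following sense:
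\begin{equation}\label{E}
\ip{P_kf^{(m)}}{f^{(m)}}\to a_k\quad\text{for some unit vectors } f^{(m)}\rightharpoonup0 .
\end{equation}
This holds for $P_k=a_kI$. It also holds for a block matrix with scalar entries acting on a product of copies of an infinite-dimensional space, when $a_k$ is the least eigenvalue of its symmetric part.

We say that an index $Q$ is \emph{dominated} by $P_k$ if, for some compact operator $K$, we have $\ip{Qu}u\le\ip{(P_k+K)u}u$ for all $u$. Examples are $\theta P_k$ with $0<\theta\le1$, and coercive finite-rank updates of $P_k$.

An \emph{$N$-step method} draws a random seed. At step $k$ it makes finitely many queries $(y,Q)$, with $Q$ dominated by $P_k$, and receives their answers \eqref{res}. After step $N$ it returns a point $\bar x$. The queries and $\bar x$ are arbitrary measurable functions of the seed and of the answers from earlier steps.

We now define the hard operators. Let $x_0=0$, $n=N+1$, $a_n=\lambda$ and $P_n=\lambda I$. Take $\eta\in(0,1)$ and $\psi_1,\dots,\psi_n>0$, and put
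\[
\phi_j=a_j/\psi_j,\qquad c_j=\big(1+2(n-j)\eta\big)\psi_j .
\]
Let $S$ be the skew-symmetric $n\times n$ matrix with $S_{ji}=\psi_j\phi_i$ for $i<j$. Given orthonormal vectors $f_1,\dots,f_k$, define $T^{(k)}$ as follows. We have $g\in T^{(k)}x$ if and only if $g=\sum_{i\le k}\theta_if_i$ and, for all $j\le k$,
\begin{equation}\label{hard}
\theta_j\ge0,\qquad\nu_j:=\sum_{i\le k}S_{ji}\theta_i-c_j-\ip x{f_j}\ge0,\qquad\theta_j\nu_j=0 .
\end{equation}
The inverse of $T^{(k)}$ is the sum of a continuous affine map with skew linear part and the normal cone operator of the cone generated by $f_1,\dots,f_k$. So $T^{(k)}$ is maximally monotone. The point $-\sum_{j\le k}c_jf_j$ is one of its zeros.

The matrix $S$ plays the role of the linear chain in \cite{PR}. The sign constraints and the decreasing offsets $c_j/\psi_j$ make the chain insensitive to small perturbations of the queries. Offsets of this kind go back to Nemirovski \cite{Nem}.

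\begin{lemma}\label{L2}
For every $N$-step method there are orthonormal vectors $f_1,\dots,f_n$ such that, for $T=T^{(n)}$ and with probability at least $1-\eta$,
\[
\|T_\lambda(\bar x)\|\ge\frac{1-\eta}{\|\phi\|},\qquad|\ip{\bar x}{f_n}|\le\eta\psi_n .
\]
\end{lemma}

\begin{proof}
Treat $(\bar x,\lambda I)$ as the only query of step $n$. We consider a simulated run, in which step $k$ is answered by $T^{(k)}$, and choose the nonrandom vectors $f_k$ one at a time.

Suppose that $f_1,\dots,f_{k-1}$ are chosen. The answers of the earlier steps and the queries of step $k$ are then functions of the seed alone. Take $f^{(m)}$ from \eqref{E}. Projecting onto $\{f_1,\dots,f_{k-1}\}^\perp$ and normalizing changes $f^{(m)}$ by $o(1)$ in norm, so we may assume that it lies in this subspace.

Fix a seed and a query $(y,Q)$ of step $k$. Let $(x,g)$ be the answer of $T^{(k)}$ when $f_k=f^{(m)}$. Monotonicity against the zero of $T^{(k)}$ gives $\ip{Qg}g\le(\|y\|+\|c\|)\|g\|$. So the coefficients $\theta_i$ are bounded uniformly in $m$. By domination, $\limsup_m\ip{Qf^{(m)}}{f^{(m)}}\le a_k$. As $\theta_k\ge0$ and $f^{(m)}\rightharpoonup0$,
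\[
\ip x{f^{(m)}}=\ip y{f^{(m)}}-\sum_{i<k}\theta_i\ip{Qf_i}{f^{(m)}}-\theta_k\ip{Qf^{(m)}}{f^{(m)}}\ge-a_k\theta_k-o(1).
\]
Each seed produces finitely many queries. Hence, for each seed, the following hold with $f_k=f^{(m)}$ for all large $m$:
\begin{itemize}
\item[(i)] $\ip x{f_k}\ge-a_k\theta_k-\eta\psi_k$ for every answer of step $k$;
\item[(ii)] $|\ip v{f_k}|\le\eta\psi_k$ whenever $v$ is a query point of step $k$, or the point $x$ of an earlier answer.
\end{itemize}
We fix $m$ so large that (i) and (ii) hold with probability at least $1-\eta/n$.

With probability at least $1-\eta$, (i) and (ii) hold for all $k\le n$. On this event, take an answer $(x,g)$ of step $k$. From $\nu_k\ge0$, (i) and $a_k=\psi_k\phi_k$ we get
\begin{equation}\label{mass}
\sum_{i\le k}\phi_i\theta_i\ge\frac{c_k}{\psi_k}-\eta .
\end{equation}
Put $\theta_j=0$ for $j>k$. For such $j$, \eqref{mass} and (ii) give
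\[
\nu_j=\psi_j\sum_{i\le k}\phi_i\theta_i-c_j-\ip x{f_j}\ge\psi_j\Big(\frac{c_k}{\psi_k}-\frac{c_j}{\psi_j}-2\eta\Big)\ge0 .
\]
The conditions \eqref{hard} for $j\le k$ are unchanged, so $g\in T^{(n)}x$. Answers are unique. By induction on the steps, the simulated run is therefore the true run on $T^{(n)}$.

For $k=n$ we have $g=T_\lambda(\bar x)$. The first claim follows from \eqref{mass} and the Cauchy--Schwarz inequality, and the second is (ii).
\end{proof}

\begin{theorem}\label{T3}
Assume \eqref{E}. For every $N$-step method and every $\varepsilon\in(0,1)$:
\begin{itemize}
\item[\textnormal{(1)}] Some $T\in\MM$ gives $\|T_\lambda(\bar x)\|\ge(1-\varepsilon)R/(A_N+\lambda)$ with probability at least $1-\varepsilon$.
\item[\textnormal{(2)}] Some $T\in\MM$ gives $\Gap(\bar x)\ge(1-\varepsilon)\GG(A_N)$ with probability at least $1-\varepsilon$.
\end{itemize}
Consequently $R/(A_N+\lambda)$ and $\GG(A_N)$ are the exact minimax values over $\MM$, and they are attained by the points $\hat x_N$ and $\tilde x_N$ of Theorems \ref{T1} and \ref{T2}(1) with $\Delta=0$.
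\end{theorem}

\begin{proof}
Let $A=A_N$. The operator of Lemma \ref{L2} has a zero of norm $\|c\|$, and $c\to\psi$ as $\eta\to0$.

\noindent Proof of (1). Take $\psi_j=\rho\sqrt{a_j}$ for all $j\le n$, where $\rho=(1-\varepsilon/2)R/\sqrt{A+\lambda}$. Then $\|\psi\|<R$ and $1/\|\phi\|=(1-\varepsilon/2)R/(A+\lambda)$. Apply Lemma \ref{L2} with a small $\eta$.

\noindent Proof of (2). The left sides of \eqref{G} are positively homogeneous in $(\Gamma,\xi,\zeta)$. So $\GG(A)>0$, and there is a triple with $\Gamma>(1-\varepsilon)\GG(A)$ that satisfies \eqref{G} strictly. Put
\[
\omega=\sqrt{\zeta/\lambda},\qquad\psi_j=\sqrt{\xi a_j}\quad(j\le N),\qquad\psi_n=(\Gamma+\zeta)/\omega .
\]
Then $\|\psi\|^2=A\xi+\lambda(\Gamma+\zeta)^2/\zeta<R^2$, so $T\in\MM$ for small $\eta$. Let
\[
h=\omega f_n,\qquad x=-\sum_{j\le N}\big((\Gamma+\zeta)\phi_j+c_j\big)f_j-\psi_nf_n .
\]
For the pair $(x,h)$ all $\nu_j$ in \eqref{hard} vanish. Hence $h\in Tx$, and $y:=x+\lambda h$ satisfies $T_\lambda(y)=h$. We have $\ip y{f_n}=-\Gamma/\omega$ and, as $\eta\to0$,
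\[
\|y\|^2\to\sum_{j\le N}\frac{a_j}{\xi}(\Gamma+\zeta+\xi)^2+\frac{\Gamma^2}{\omega^2}=A\frac{(\Gamma+\xi+\zeta)^2}{\xi}+\lambda\frac{\Gamma^2}{\zeta}<D^2 .
\]
So for small $\eta$, on the event of Lemma \ref{L2},
\[
\Gap(\bar x)\ge\ip{\bar x-y}h\ge\Gamma-\eta(\Gamma+\zeta)\ge(1-\varepsilon)\GG(A).\qedhere
\]
\end{proof}

\begin{rem}
If \eqref{E} fails, let $H_k=(P_k+P_k^*)/2$ and let $\bar a_k$ be the bottom of its essential spectrum. The operator $(\bar a_kI-H_k)_+$ is compact. Adding it to $P_k$ gives an index of modulus $\bar a_k$ that satisfies \eqref{E} and dominates the same indices. So for arbitrary $P_k$, the minimax values of $N$-step methods are those of Theorem \ref{T3} with $\sum_k\bar a_k$ in place of $A_N$.
\end{rem}

\begin{rem}
In \cite{ZLX} the zero set is assumed bounded. Theorem \ref{T3} remains true in that class. It suffices to add to $T$ the normal cone of a ball that contains the zero and the point $x$ above in its interior and, with probability close to one, the points of all answers.
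\end{rem}

\section{Guaranteed convergence with the rate $o(1/A_k)$}\label{sec4}
When $\tau_k<t_k$, the anchor $z_k$ moves along $-g_k$. This is the mechanism behind the rate $o(1/k)$ for a constant index \cite{BN,YZ}. To handle irregular indices, we let the damping depend on the next modulus as well as the current one.

\begin{framed}
\noindent\textbf{Damped Reflected Contracting PPA.}

\noindent Take $\kappa\in(0,1/3]$ and write $\alpha_k=a_k/A_k$. Run the Reflected Contracting PPA with
\[
\tau_k=t_k-\ell_k,\qquad\ell_k=\kappa A_k(\alpha_k+\alpha_{k+1})\qquad(k\ge1).
\]
\end{framed}

We have $t_k=A_k-\sum_{1\le i<k}\ell_i$, $\ell_i\le\kappa(a_i+a_{i+1})$ and $\ell_k\le\kappa(a_k+A_k)$. Therefore
\begin{equation}\label{tk}
A_k\ge t_k\ge A_k-\kappa(A_{k-1}+A_k)\ge(1-2\kappa)A_k,\qquad\tau_k\ge(1-3\kappa)A_k\ge0,
\end{equation}
and the choice is admissible. We assume that, for some constant $C$,
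\begin{equation}\label{C}
\|E_ku\|^2\le CA_k\ip{E_ku}u\qquad\forall u\in\HH,\ k\ge1 .
\end{equation}
This is automatic for $P_k=a_kI$. It holds for self-adjoint indices with $\|P_k\|=O(A_k)$. It also holds for every bounded sequence of indices with a common modulus $a'$, if we run the algorithm with $a_k\equiv a<a'$.

\begin{theorem}\label{T4}
Let $T\in\MM$, let $A_k\to\infty$, and assume \eqref{C}. The Damped Reflected Contracting PPA satisfies:
\begin{itemize}
\item[\textnormal{(1)}] $\|T_\lambda(x_k)\|\le\|g_k\|\le(R+\Delta)/((1-2\kappa)A_k)$, and $\|g_k\|=o(1/A_k)$.
\item[\textnormal{(2)}] $\{x_k\}$ converges weakly to a zero of $T$.
\item[\textnormal{(3)}] $\Gap(x_k)\le o(1/A_k)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $u_k=t_kg_k$, $b_k=x_k-s_k$ and $\ell_0=0$. Then $V_k=\|u_k\|^2+\ip{u_k}{b_k}$.

\noindent Proof of (1). The explicit bound follows from \eqref{Y}, Lemma \ref{L1}(1) and \eqref{tk}. Since
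$t_k^2-\tau_k^2\ge\ell_kt_k\ge\kappa(\alpha_k+\alpha_{k+1})t_k^2$, Lemma \ref{L1}(2) shows that
\begin{equation}\label{chi}
\sum_k\alpha_k\chi_k^2<\infty,\qquad\text{where }\chi_k:=2\|u_{k-1}\|+2\|u_k\|+\sqrt{C\sigma_k/\alpha_k}.
\end{equation}
Equations \eqref{it1} and \eqref{it2} give
\[
t_kb_k=\tau_{k-1}(b_{k-1}+\ell_{k-1}g_{k-1}-e_k)-a_k(u_k+\tau_{k-1}g_{k-1})-E_kw_k .
\]
By \eqref{C}, $\|E_kw_k\|\le a_k\sqrt{C\sigma_k/\alpha_k}$. Hence
\[
t_k\|b_k\|\le t_{k-1}\|b_{k-1}\|+\ell_{k-1}\|u_{k-1}\|+A_k\delta_k+a_k\Big(\|u_k\|+\|u_{k-1}\|+\sqrt{C\sigma_k/\alpha_k}\Big).
\]
We sum over $k\le n$, using $u_0=0$ and $\ell_i\le a_i+a_{i+1}$. With \eqref{tk} and the Cauchy--Schwarz inequality,
\[
(1-2\kappa)\|b_n\|\le\frac1{A_n}\sum_{k\le n}(a_k\chi_k+A_k\delta_k)
\le\Big(\frac1{A_n}\sum_{k\le n}A_k\alpha_k\chi_k^2\Big)^{1/2}+\frac1{A_n}\sum_{k\le n}A_k\delta_k .
\]
By \eqref{chi} and Lemma \ref{LA}(2), $b_n\to0$.

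Next, $\tau_k/t_k\le1-\kappa\alpha_k$. So \eqref{Vrec} gives, for the positive parts,
\[
[V_{k+1}]_+\le(1-\kappa\alpha_k)[V_k]_++(R+\Delta)\delta_{k+1}.
\]
By Lemma \ref{LA}(1), $[V_k]_+$ converges and $\sum_k\alpha_k[V_k]_+<\infty$. By Lemma \ref{LA}(3) the limit is $0$. As $\{u_k\}$ is bounded, $\|u_k\|^2\le[V_k]_++\|u_k\|\|b_k\|\to0$. By \eqref{tk}, $A_k\|g_k\|\to0$.

\noindent Proof of (2). Let $x_*$ be any zero of $T$. We have shown that $V_k\to0$ and $x_k-s_k\to0$, and $\Theta_k$ converges by Lemma \ref{L1}. By \eqref{pot}, $\|x_k-x_*\|$ converges. Since $g_k\in Tx_k$ and $g_k\to0$, Lemma \ref{LO} applies.

\noindent Proof of (3). Monotonicity of $T_\lambda$ gives $\Gap(x_k)\le(\|x_k-x_0\|+D)\|T_\lambda(x_k)\|$, and $\{x_k\}$ is bounded.
\end{proof}

\section{Adaptive and random indices}\label{sec5}
In Theorem \ref{T3} each step has its own prescribed bound on the index. We now prescribe only the total. Let $\HH$ be as in Section \ref{sec3}, and fix $A>0$ and $N\ge2$. A \emph{method with budget $A$} makes $N$ successive queries with scalar indices $a_k\ge0$ and returns a point $\bar x$. It chooses each $a_k$ during the run, subject to $\sum_ka_k\le A$. The value $a_k=0$ means that step $k$ is skipped.

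\begin{framed}
\noindent\textbf{Random-Index PPA.}

\noindent Toss a fair coin. On heads, return $\bar x=J_{AT}(x_0)$. On tails, return
\[
\bar x=J_{\frac A2T}\Big(x_0-\tfrac{11}{10}\big(x_0-J_{\frac A2T}(x_0)\big)\Big).
\]
\end{framed}

To limit what randomization can gain, we need an estimate for rational functions. Its proof is in Appendix \ref{appB}.

\begin{lemma}\label{L3}
For every $c\in(0,6/13)$ there are finitely many $\omega_j>0$ and weights $\varrho_j>0$, with $\sum_j\varrho_j=1$, such that
\[
\sum_j\varrho_j\,\omega_j^2\Big|\frac{r(\mathrm{i}\omega_j)}{q(\mathrm{i}\omega_j)}\Big|^2\ge\frac c{A^2}
\]
whenever $q(s)=\prod_{k\le N}(1+a_ks)$ with $a_k\ge0$ and $\sum_ka_k\le A$, and $r$ is a real polynomial with $\deg r\le N$ and $r(0)=1$.
\end{lemma}

\begin{theorem}\label{T5}
Consider methods with budget $A$.
\begin{itemize}
\item[\textnormal{(1)}] For deterministic methods, the minimax values of $\|T_\lambda(\bar x)\|$, $\Gap(\bar x)$ and $\dist(0,T\bar x)$ over $\MM$ are $R/(A+\lambda)$, $\GG(A)$ and $R/A$, respectively.
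\item[\textnormal{(2)}] The Random-Index PPA satisfies $\mathbb{E}\dist(0,T\bar x)^2\le\frac{24}{25}R^2/A^2$ for every $T\in\MM$.
\item[\textnormal{(3)}] Every randomized method satisfies $\sup_{T\in\MM}\mathbb{E}\dist(0,T\bar x)^2\ge\frac6{13}R^2/A^2$.
\end{itemize}
\end{theorem}

In particular, by \eqref{Y}, the Random-Index PPA has $\mathbb{E}\|T_\lambda(\bar x)\|\le0.98R/A$. This is below the deterministic value $R/(A+\lambda)$ when $A\ge50\lambda$.

\begin{proof}
Proof of (1). The upper bounds are Theorems \ref{T1} and \ref{T2} and Lemma \ref{L1}(1). For the lower bounds, note that in Lemma \ref{L2} the numbers $\psi_k,\phi_k$ are first used after the query of step $k$ has been made. For a deterministic method we may thus let $a_k$ be the index of that query and $P_k=a_kI$. A skipped step contributes no vector $f_k$. Choose $\psi_k$ as in the proof of Theorem \ref{T3}, with $\rho,\Gamma,\xi,\zeta$ computed from the budget $A$. If $\sum_{k\le N}a_k<A$, then $\|\psi\|$, $\|\phi\|$ and the limit of $\|y\|$ only become smaller. The effect of $\eta$ is uniform in the indices, because $1\le c_j/\psi_j\le1+2N\eta$. So that proof applies. The bound for $\dist(0,T\bar x)$ follows from \eqref{Y} by letting $\lambda\to0$.

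\noindent Proof of (2). Let $x_*$ be a zero with $\|d\|\le R$, where $d=x_0-x_*$. Put
\[
u=x_0-J_{AT}(x_0),\quad v=x_0-J_{\frac A2T}(x_0),\quad y=x_0-\tfrac{11}{10}v,\quad w=y-J_{\frac A2T}(y).
\]
The graph of $AT$ contains $(x_*,0)$, $(x_0-u,u)$, $(x_0-v,2v)$ and $(y-w,2w)$. Hence
\[
I_1=\ip u{d-u},\quad I_2=\ip w{d-\tfrac{11}{10}v-w},\quad I_3=\ip{u-2v}{v-u},\quad I_4=\ip{v-w}{\tfrac1{10}v+w}
\]
are nonnegative. Therefore
\begin{align*}
2A^2\,\mathbb{E}\dist(0,T\bar x)^2&\le\|u\|^2+4\|w\|^2+2I_1+4I_2+\tfrac12I_3+\tfrac{10}3I_4\\
&=-\tfrac32\|u\|^2+\ip u{2d+\tfrac32v}-\tfrac{10}3\|w\|^2+\ip w{4d-\tfrac75v}-\tfrac23\|v\|^2\\
&\le\tfrac16\|2d+\tfrac32v\|^2+\tfrac3{40}\|4d-\tfrac75v\|^2-\tfrac23\|v\|^2\\
&=\tfrac{28}{15}\|d\|^2+\tfrac4{25}\ip dv-\tfrac{217}{1500}\|v\|^2 .
\end{align*}
Since $\frac{217}{1500}\ge\frac18$, the last line is at most $(\frac{28}{15}+\frac{32}{625})\|d\|^2\le\frac{48}{25}R^2$.

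\noindent Proof of (3). We use a random rotation to reduce the method to a rational Krylov method, in the spirit of the reduction for matrix--vector products in \cite{Che}. Let $x_0=0$, and take $\omega_j,\varrho_j$ ($j\le M$) from Lemma \ref{L3}. For a large integer $m$, identify a subspace of $\HH$ with the real space $X=(\mathbb{C}^m)^M$. Let $B$ be the skew operator that multiplies the $j$th block by $\mathrm{i}\omega_j$. Fix $p=(p_j)\in X$ with $\|p_j\|^2=R^2\varrho_j$. For a uniformly distributed orthogonal map $U$ of $X$, put
\[
T_Ux=UB(U^{\top}x-p).
\]
On $X^\perp$ let $T_U$ be the identity. That part gives no information and can only increase the residual, so we ignore it. Since $Up$ is a zero, $T_U\in\MM$.

Fix the seed of the method. Let $h_1,\dots,h_{N+1}$ be independent standard Gaussian vectors in $X$. Let $W_k$ be the direct sum over $j$ of the complex spans of the $j$th blocks of $h_1,\dots,h_k$. This subspace is invariant under $B$. With $q_k(s)=\prod_{i\le k}(1+a_is)$, put
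\[
Y_k=\{q_k(B)^{-1}r(B)p:\ r\text{ real},\ \deg r\le k,\ r(0)=0\},\qquad Z_k=Y_k+W_k .
\]
These spaces increase with $k$, and $Z_0=\{0\}$.

We sample $U$ gradually, so that before step $k$ it has been fixed exactly on $Z_{k-1}$. Write the next query point as $y=Uz+y'$, with $z\in Z_{k-1}$ and $y'\perp UZ_{k-1}$. For a uniform extension of $U$, the vector $U^\top y'$ is uniform on the sphere of radius $\|y'\|$ in $Z_{k-1}^\perp$. We generate it by rescaling the projection of $h_k$ onto $Z_{k-1}^\perp$. Then $U^\top y\in Y_{k-1}+W_k$, and hence
\[
U^\top J_{a_kT_U}(y)=(I+a_kB)^{-1}(U^\top y+a_kBp)\in Z_k .
\]
We now extend $U$ to $Z_k$ uniformly at random, which determines the answer. The output is treated like a query point, using $h_{N+1}$, and finally $U$ is extended uniformly to $X$. Every extension is drawn from the conditional law of a uniform orthogonal map given the part already fixed. So $U$ is uniformly distributed.

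We have obtained $U^\top\bar x\in Y_N+W_{N+1}$. Thus $p-U^\top\bar x\in q_N(B)^{-1}r(B)p+W_{N+1}$ for a real polynomial $r$ with $\deg r\le N$ and $r(0)=1$. The orthogonal projection $\Pi$ onto $W_{N+1}^\perp$ acts blockwise and commutes with $B$. By Lemma \ref{L3},
\[
\|T_U\bar x\|^2\ge\sum_j\omega_j^2\Big|\frac{r(\mathrm{i}\omega_j)}{q_N(\mathrm{i}\omega_j)}\Big|^2\|\Pi p_j\|^2\ge\frac{cR^2}{A^2}\min_j\frac{\|\Pi p_j\|^2}{\|p_j\|^2}.
\]
Each block of $W_{N+1}$ is a uniformly random complex subspace of $\mathbb{C}^m$ of dimension $N+1$. Hence $\mathbb{E}\|p_j-\Pi p_j\|^2=\frac{N+1}m\|p_j\|^2$, and the minimum above has mean at least $1-M(N+1)/m$. After averaging over the seed, some fixed $U$ gives a mean square of at least $(1-M(N+1)/m)\,cR^2/A^2$. Let $m\to\infty$ and then $c\to6/13$.
\end{proof}

\section{Conclusion}
The two bounds $O(1/A_k)$ for the Contracting PPA have been replaced by the exact minimax values $R/(A_k+\lambda)$ and $\GG(A_k)$. One iteration, with two different outputs, attains them for scalar and for operator indices. Both values depend on the indices only through the sum of their moduli. A damped version has weakly convergent iterates and the rate $o(1/A_k)$. If only the sum of the indices is prescribed, drawing them at random improves the constant in the residual but not its order. We have not found the best constant for random indices: Theorem \ref{T5} places it in $[6/13,24/25]$ for the mean square. Our lower bounds also leave open the minimax values in a fixed finite dimension.

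\appendix
\section{Some auxiliary results}
The following facts are classical. In Lemma \ref{LA}, part (1) is the quasi-Fej\'er lemma \cite{BC}, part (2) is Kronecker's lemma, and part (3) is the Abel--Dini theorem \cite{Kno}.

\begin{lemma}\label{LA}
Let $\{\theta_k\}$, $\{\rho_k\}$ and $\{d_k\}$ be nonnegative sequences with $\sum_kd_k<\infty$.
\begin{itemize}
\item[\textnormal{(1)}] If $\theta_{k+1}+\rho_k\le\theta_k+d_k$ for all $k$, then $\{\theta_k\}$ converges and $\sum_k\rho_k<\infty$.
\item[\textnormal{(2)}] If $A_k\to\infty$, then $A_n^{-1}\sum_{k\le n}A_kd_k\to0$.
\item[\textnormal{(3)}] If $A_k\to\infty$, then $\sum_ka_k/A_k=\infty$.
\end{itemize}
\end{lemma}

The next lemma combines Opial's lemma with the weak--strong sequential closedness of the graph of a maximally monotone operator \cite{BC}.

\begin{lemma}\label{LO}
Suppose that $T^{-1}(0)\ne\emptyset$, $g_k\in Tx_k$ and $g_k\to0$. If $\|x_k-x_*\|$ converges for every $x_*\in T^{-1}(0)$, then $\{x_k\}$ converges weakly to a point of $T^{-1}(0)$.
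\end{lemma}

\section{Proof of Lemma \ref{L3}}\label{appB}
\begin{proof}
Let $b=A/2$, and let $\varrho$ be the probability measure on $\mathbb{R}$ with density $b/(\pi(1+b^2\omega^2))$. We first show that, for $q$ and $r$ as in the lemma,
\begin{equation}\label{cont}
\int\omega^2\Big|\frac{r(\mathrm{i}\omega)}{q(\mathrm{i}\omega)}\Big|^2d\varrho(\omega)\ge\frac6{13A^2}.
\end{equation}
Let $\gamma_1,\dots,\gamma_l$ be the nonzero $a_k$ followed by $b$. Put $L=\sum_k\gamma_k\le A+b$ and $F(s)=sr(s)/\prod_k(1+\gamma_ks)$. The integral equals $2b\|F\|^2$, with the norm of $L^2(\mathrm{i}\mathbb{R},d\omega/2\pi)$. We may assume that it is finite. Then $F$ is strictly proper, so it is a linear combination of the orthonormal Takenaka--Malmquist functions \cite{Tak}
\[
F_k(s)=\frac{\sqrt{2\gamma_k}}{1+\gamma_ks}\prod_{i<k}\frac{1-\gamma_is}{1+\gamma_is},\qquad k=1,\dots,l .
\]
Let $m_k=\sum_{i<k}\gamma_i+\gamma_k/2$. Then $F_k(0)=\sqrt{2\gamma_k}$ and $F_k'(0)=-2m_k\sqrt{2\gamma_k}$. The $m_k$ are the midpoints of consecutive intervals of lengths $\gamma_k$ that fill $[0,L]$. Integrating $(t-L/2)^2$ over these intervals gives $\sum_k\gamma_k(m_k-L/2)^2=(L^3-\sum_k\gamma_k^3)/12$. Since $F(0)=0$ and $F'(0)=1$, the Cauchy--Schwarz inequality yields
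\[
1=|F'(0)+LF(0)|^2\le8\|F\|^2\sum_k\gamma_k\Big(m_k-\frac L2\Big)^2\le\frac23\big((A+b)^3-b^3\big)\|F\|^2=\frac{13}6A^3\|F\|^2 .
\]
This proves \eqref{cont}.

Now take finitely supported probability measures on $(0,\infty)$ that converge weakly to the law of $|\omega|$ under $\varrho$. Suppose that the lemma fails for the $n$th measure, with polynomials $q_n,r_n$, for every $n$. Divide $r_n$ by the largest absolute value of its coefficients. Along a subsequence, the parameters of $q_n$ converge to those of an admissible $q$, and the normalized polynomials converge to some $r\ne0$. The integrands are even and nonnegative, and they converge locally uniformly. So the integral in \eqref{cont} for this pair is at most $c\,r(0)^2/A^2$. If $r(0)=0$, this is impossible because $r\ne0$. If $r(0)\ne0$, it contradicts \eqref{cont} for $r/r(0)$.
\end{proof}

\end{document}
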